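# The Exact Order of the Jackknife Bias in the Binomial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, at each single sample size, the order of the worst-case bias of the $r$-jackknife for an arbitrary $f\in C[0,1]$ in the binomial model, up to the usual additive term $n^{-r}\|f\|$. Jiao and Han bounded this bias by the Ditzian–Totik modulus $\omega_\varphi^{2r}(f,n^{-1/2})$, and matched the bound for $r=1$ or under a growth condition on the modulus. We show that the general answer depends on the parity of $r$. For even $r$ the bound is tight for every $f$ and every $n$. For odd $r\ge3$ it is not: we identify the correct quantity, and show that the modulus can exceed it by a factor of order $\ln n$, but no more. The iterated bootstrap has no such parity effect.

## I. Introduction

The jackknife and the bootstrap are designed to cancel the first terms in an expansion of the bias in powers of $1/n$. A function that is not smooth need not have such an expansion, and one would still like to know how much bias remains. Jiao and Han [1] studied this question in the binomial model. One observes $X_1,\dots,X_n$ i.i.d. $\mathsf{Bern}(x)$ and estimates $f(x)$, where $f\in C[0,1]$. The expectation of the plug-in estimator $f(\bar X_n)$ is the Bernstein polynomial
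$$B_nf(x)=\sum_{i=0}^n f(i/n)\binom ni x^i(1-x)^{n-i}.$$
The main theorem of [1] bounds the jackknife bias by a modulus of smoothness. We decide when this bound can be reversed, with no assumption on $f$.

An example shows what can go wrong. Let $\varphi(x)=\sqrt{x(1-x)}$. For the jackknife of order three, the modulus measures the size of $\varphi^6f^{(6)}$, while the leading term of the bias is a multiple of $\varphi^2(\varphi^4f^{(4)})''$. For $f(x)=x^3\ln^2x$, the second expression is bounded and the first is not. We will see that this cancellation occurs at every odd order $r\ge3$, and that nothing comparable occurs at even orders.

*Notation.* Norms are supremum norms on $[0,1]$. We write $\Pi_k$ for the real polynomials of degree at most $k$, and $E_k(f)=\min_{P\in\Pi_k}\|f-P\|$. Further, $(w)_l=w(w-1)\cdots(w-l+1)$, and $[u^j]$ extracts a Taylor coefficient. Constants implied by $\lesssim$ and $\asymp$ depend only on the parameters $r,K,C$ of Definition 1 and on any displayed subscripts. The Ditzian–Totik modulus is
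$$\omega_\varphi^s(f,t)=\sup_{0<h\le t}\ \sup_x\Big|\sum_{i=0}^s(-1)^i\binom si f\big(x+(\tfrac s2-i)h\varphi(x)\big)\Big|,$$
where $x$ ranges over the points for which all arguments lie in $[0,1]$. We use the following known facts.

**Lemma 1** ([2, Theorems 4.1.2, 2.1.1, 7.2.1, 7.3.1 and (9.3.5)]). *For each $s\ge1$ there is $k_0$ such that the following hold for $f\in C[0,1]$.*

1. *$\omega_\varphi^s(f,\lambda t)\lesssim_s\lambda^s\omega_\varphi^s(f,t)$ for $\lambda\ge1$ and $\lambda t\le1/k_0$.*
2. *$\omega_\varphi^s(f,t)\lesssim_s\|f-g\|+t^s\|\varphi^sg^{(s)}\|$ for every polynomial $g$ and $t\le1/k_0$.*
3. *If $k\ge k_0$ and $P$ is the best approximation to $f$ in $\Pi_k$, then $\|f-P\|+k^{-s}\|\varphi^sP^{(s)}\|\lesssim_s\omega_\varphi^s(f,1/k)$.*
4. *$\|\varphi^2(B_nf)''\|\lesssim n\|f\|$.*

In particular, for every polynomial $g$,
$$E_k(g)\lesssim_s k^{-s}\|\varphi^sg^{(s)}\|,\qquad k\ge k_0.\tag{1}$$

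### A. Jackknife bias correction

**Definition 1** ($r$-jackknife with bounded coefficients [1]). Fix an integer $r\ge1$ and constants $K,C\ge1$. Take integers $n/K\le n_1<\dots<n_r\le n$ such that the coefficients $C_i=\prod_{j\ne i}n_i/(n_i-n_j)$ satisfy $\sum_i|C_i|\le C$. The $r$-jackknife is $\hat f_r=\sum_iC_iU_i$, where $U_i$ averages the plug-in estimator over all subsamples of size $n_i$. Its bias function is
$$Jf(x)=f(x)-\mathbb E_x\hat f_r=f(x)-\sum_{i=1}^rC_iB_{n_i}f(x).$$

Such combinations of Bernstein polynomials go back to Butzer [3]. Theorem 1 of [1], which builds on [2, Chapter 9], gives
$$\|Jf\|\lesssim\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}\|f\|.\tag{2}$$
It also gives converses in three situations:

- for power rates $n^{-\alpha/2}$ with $\alpha<2r$, assumed along the whole sequence of sample sizes;
- for functions with $\omega_\varphi^{2r}(f,2t)\le D\,\omega_\varphi^{2r}(f,t)$ for some $D<4^r$;
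- for $r=1$ and all $f$, by the theorem of Totik [4] and Knoop and Zhou [5].

A converse that holds for all $f$ and uses a single $n$ is called a strong converse inequality of type A [6]. The case $r=1$ has since been refined with explicit constants [7] and extended to other metrics [8]. For $r\ge2$, the closest works we know of are Xie's on the saturation class [9] and that of Xie and Wang on combinations of Szász–Mirakjan operators [10]. We were unable to consult the texts of these two papers, and no proof below depends on them. To our knowledge, the type A problem for Definition 1 has been open for every $r\ge2$.

With $r$ fixed, put
$$D_1g=\varphi^{2r}g^{(2r)},\qquad D_2g=\varphi^2\big(\varphi^{2r-2}g^{(2r-1)}\big)'.$$
The operator $D_2$ is used only for odd $r\ge3$. Following the realization functionals of [11], define
$$\Omega_\nu(f,n)=\inf_{P\in\Pi_{\lfloor\sqrt n\rfloor}}\big\{\|f-P\|+n^{-r}\|D_\nu P\|\big\},\qquad\nu=1,2.$$
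By Lemma 1 for large $n$, and trivially for bounded $n$,
$$\Omega_1(f,n)+n^{-r}\|f\|\asymp\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}\|f\|.\tag{3}$$

**Theorem 1.** *The following hold for every $r$-jackknife in Definition 1 and every $f\in C[0,1]$.*

1. *If $r$ is even, then*
$$\|Jf\|+n^{-r}\|f\|\asymp\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}\|f\|.$$
2. *If $r\ge3$ is odd, then*
$$\|Jf\|+n^{-r}\|f\|\asymp\Omega_2(f,n)+n^{-r}\|f\|,$$
*and*
$$\omega_\varphi^{2r+1}(f,n^{-1/2})+\frac{\omega_\varphi^{2r}(f,n^{-1/2})}{\ln n}\lesssim\|Jf\|+n^{-r}\|f\|.\tag{4}$$
3. *If $r=2$ and $n\ge n_0(K,C)$, then*
$$\|Jf\|\asymp\omega_\varphi^4(f,n^{-1/2})+n^{-2}E_2(f).$$

The logarithm in (4) cannot be improved. This remains true if $f$ is fixed and one takes the supremum of the bias over all larger sample sizes.

**Theorem 2.** *Let $r\ge3$ be odd. There exist $f\in C[0,1]$ and integers $m_k\to\infty$ such that*
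$$\omega_\varphi^{2r}(f,1/m_k)\gtrsim m_k^{-2r}\ln m_k,$$
*while every $r$-jackknife in Definition 1 with $n\ge m_k^2$ satisfies $\|Jf\|\lesssim m_k^{-2r}$.*

**Remark 1** (The additive term). For $r\ge2$, some additive term is needed in (2), since $x^{r+1}$ has zero modulus and nonzero bias. For even $r$ and fixed $f$, the term matters only when $\omega_\varphi^{2r}(f,t)=O(t^{2r})$. For every other $f$, part 1 of Lemma 1 gives $t^{-2r}\omega_\varphi^{2r}(f,t)\to\infty$, so $\|Jf\|\asymp\omega_\varphi^{2r}(f,n^{-1/2})$ for all large $n$. For $r\ge3$ we do not decide whether the term can be dropped from the lower bound.

The main step toward Theorem 1 does not depend on parity. From degrees of order $\sqrt n$ upward, the bias function is as hard to approximate by polynomials as $f$ itself.

**Theorem 3.** *Let $r\ge1$ and $\varepsilon>0$. If $n\ge n_0(\varepsilon,r,K,C)$ and $m\ge\varepsilon\sqrt n$, then $E_m(Jf)\asymp_\varepsilon E_m(f)$ for all $f\in C[0,1]$.*

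### B. Bootstrap bias correction

After $r-1$ rounds of bootstrap correction, the bias function is $e_r=(I-B_n)^rf$ [1]. Gonska and Zhou [12] proved the analogue of (2). Ding and Cao [13] obtained a converse involving all larger sample sizes, and Draganov [14] one involving two sample sizes. Our argument needs only one.

**Theorem 4.** *For all $r,n\ge1$ and $f\in C[0,1]$,*
$$\|e_r\|+n^{-r}\|f\|\asymp\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}\|f\|.$$

**Remark 2** (Jackknife versus bootstrap). Jiao and Han observed that the same modulus bounds the bias of both methods. For even $r$, Theorems 1 and 4 show that the two biases have the same order for every $f$ and $n$, up to $n^{-r}\|f\|$. For odd $r\ge3$ this fails. With the function of Theorem 2 and $n=m_k^2$ large, the bootstrap bias exceeds the jackknife bias by a factor of at least order $\ln n$.

Section II proves the jackknife results from four lemmas, and Section III treats the bootstrap. Appendix A states two auxiliary lemmas, which explain the parity effect. Appendices B and C prove all the lemmas.

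## II. Jackknife bias correction

### A. Theorem 3

The operator $J$ preserves each $\Pi_k$, so it acts on the quotients $C[0,1]/\Pi_k$ and $\Pi_k/\Pi_{k-d}$. On the first it is close to the identity when $k$ is a large multiple of $\sqrt n$. On the second it is close to a nonzero scalar when $k\asymp\sqrt n$ and $d/k$ is small. A bounded number of such quotients leads down to degree $\varepsilon\sqrt n$.

The triangular structure of $B_n$ is classical [15]; what we need are uniform estimates in the quotient norms. We repeatedly use the following observation. If a linear operator $A$ preserves $\Pi_k$, then a bound $E_k(Ag)\le c\|g\|$ improves to $E_k(Ag)\le cE_k(g)$, by subtracting from $g$ its best approximation.

Let $\psi_x(u)=\ln(1-x+xe^u)-xu$. Put $T_0=I$ and, for $j\ge1$,
$$T_jg=\sum_{l=1}^ja_{j,l}\,g^{(j+l)},\qquad a_{j,l}(x)=\frac1{l!}[u^{j+l}]\psi_x(u)^l.$$

**Lemma 2.** *Each $a_{j,l}$ is a polynomial divisible by $\varphi^{2l}$, and $a_{j,j}=\varphi^{2j}/(2^jj!)$. On polynomials, $B_n=\sum_{j\ge0}n^{-j}T_j$. Each $T_j$ preserves every $\Pi_k$ and commutes with the reflection $x\mapsto1-x$. There is an absolute constant $c_0$ such that*
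$$\|T_jP\|\le\frac{(c_0k^2)^j}{j!}\|P\|,\qquad P\in\Pi_k,\ k\ge1.$$

**Lemma 3.** *For each $j\ge1$ there is $\Gamma_j$ such that, for integers $1\le d\le k/2$ and $P\in\Pi_k$,*
$$E_{k-d}\Big(T_jP-\frac{(-k^2/2)^j}{j!}P\Big)\le\Gamma_j\,\frac dk\,k^{2j}E_{k-d}(P).$$

Put $t_i=1/n_i\in[1/n,K/n]$. The $C_i$ are the Lagrange weights for extrapolation from $t_1,\dots,t_r$ to $0$. Thus, for smooth real $F$ and some $t_*\in[0,K/n]$,
$$F(0)-\sum_iC_iF(t_i)=(-1)^rt_1\cdots t_r\frac{F^{(r)}(t_*)}{r!}.\tag{5}$$
Let $\mu_j=\sum_iC_it_i^j$. By (5) and Lemma 2, on polynomials
$$J=-\sum_{j\ge r}\mu_jT_j,\qquad|\mu_r|=t_1\cdots t_r\asymp n^{-r},\qquad|\mu_j|\le C(K/n)^j.\tag{6}$$

*Proof of Theorem 3.* The bound $E_m(Jf)\le(1+C)E_m(f)$ is immediate. For the converse, (1) and part 4 of Lemma 1 give $E_k(f-Jf)\lesssim nk^{-2}E_k(f)$ for $k\ge k_0$. Hence there is $M=M(C)\ge1$ such that
$$E_k(f)\le2E_k(Jf),\qquad k\ge M\sqrt n.\tag{7}$$
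It remains to treat $\varepsilon\sqrt n\le m<M\sqrt n$.

Let $\varepsilon\sqrt n\le k\le2M\sqrt n$, and put
$$\sigma_k=1-\sum_iC_ie^{-t_ik^2/2}=-\sum_{j\ge r}\mu_j\frac{(-k^2/2)^j}{j!}.$$
By (5), $\sigma_k\ge\sigma:=(\varepsilon^2/2)^re^{-2KM^2}/r!$. For $P\in\Pi_k$ and $1\le d\le k/2$, Lemmas 2 and 3 give
$$E_{k-d}(JP-\sigma_kP)\le C\sum_{j\ge r}(4KM^2)^j\min\Big\{\Gamma_j\frac dk,\frac{c_0^j+1}{j!}\Big\}E_{k-d}(P).$$
By dominated convergence, the sum tends to zero with $d/k$. So there is $\delta\in(0,1/2]$, independent of $n$ and $k$, such that
$$E_{k-d}(P)\le\frac2\sigma E_{k-d}(JP),\qquad1\le d\le\delta k.$$

Take $P$ to be the best approximation to $f$ in $\Pi_k$. Since $\|Jf-JP\|\le(1+C)E_k(f)$,
$$E_{k-d}(f)\le\frac2\sigma E_{k-d}(Jf)+\Big(1+\frac{2(1+C)}\sigma\Big)E_k(f).\tag{8}$$
Assume $\delta\varepsilon\sqrt n\ge1$. Start from (7) at $k=\lceil M\sqrt n\rceil$. Apply (8) with steps $d=\lfloor\delta\varepsilon\sqrt n\rfloor$, shortening the last step so that it ends at $m$. There are at most $1+4M/(\delta\varepsilon)$ steps, and $E_k(Jf)\le E_m(Jf)$ for all $k\ge m$. Therefore $E_m(f)\lesssim_\varepsilon E_m(Jf)$. ∎

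### B. Theorem 1

Theorem 3 lets us replace $f$ by a polynomial of degree about $\varepsilon\sqrt n$. On such polynomials the terms of (6) after the first can be absorbed. This use of an asymptotic expansion together with a Bernstein-type inequality follows Ditzian and Ivanov [6].

**Lemma 4.** *Let $\nu=2$ if $r\ge3$ is odd, and $\nu=1$ otherwise. For every polynomial $P$, with constants independent of its degree,*
$$\|T_rP\|+\|P\|\asymp\|D_\nu P\|+\|P\|,\qquad\|T_1^rP\|+\|P\|\asymp\|D_1P\|+\|P\|.$$

**Lemma 5.** *Let $\nu=1$, or let $\nu=2$ with $r\ge3$ odd. Let $P\in\Pi_m$, $m\ge1$.*

1. *$\|\varphi^{2r+1}P^{(2r+1)}\|\lesssim m\|D_\nu P\|$ and $\|D_1P\|\lesssim\ln(2m)\|D_\nu P\|$.*
2. *Suppose $m\le\sqrt n$, and let $\mathcal R$ be a linear operator with $\|\mathcal RQ\|\lesssim(k^2/n)^{r+1}\|Q\|$ for all $Q\in\Pi_k$, $1\le k\le2\sqrt n$. Then*
$$\|\mathcal RP\|\lesssim\frac{m^2}n\,n^{-r}\big(\|D_\nu P\|+\|P\|\big).$$

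*Proof of Theorem 1.* Take $\nu$ as in Lemma 4 and write $N(P)=\|D_\nu P\|+\|P\|$. By (6) and Lemma 2, the operator $\mathcal R=J+\mu_rT_r$ satisfies the hypothesis of Lemma 5. For $P\in\Pi_m$ with $1\le m\le\sqrt n$, Lemmas 4 and 5 therefore give
$$\|JP\|\lesssim n^{-r}N(P)\tag{9}$$
and, with $c=c(r,K,C)$,
$$n^{-r}N(P)\le c\Big(\|JP\|+n^{-r}\|P\|+\frac{m^2}n\,n^{-r}N(P)\Big).\tag{10}$$

By (9), $\|Jf\|\lesssim\|f-P\|+n^{-r}N(P)$. Using $\|P\|\le\|f\|+\|f-P\|$ and taking the infimum over $P$, we get
$$\|Jf\|\lesssim\Omega_\nu(f,n)+n^{-r}\|f\|.$$

For the converse, fix $\varepsilon\in(0,1/2]$ with $4c\varepsilon^2\le1/2$. Let $n$ be large enough for Theorem 3 and for $m=\lceil\varepsilon\sqrt n\rceil$ to satisfy $m\le2\varepsilon\sqrt n$. Let $P$ be the best approximation to $f$ in $\Pi_m$. Theorem 3 gives $\|f-P\|\lesssim\|Jf\|$, and hence $\|JP\|\lesssim\|Jf\|$. The last term of (10) is absorbed by the left side, and $\|P\|\le2\|f\|$. Thus
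$$\Omega_\nu(f,n)\le\|f-P\|+n^{-r}N(P)\lesssim\|Jf\|+n^{-r}\|f\|.$$
For bounded $n$ the same bound on $\Omega_\nu$ follows from $\Omega_\nu(f,n)\le\|f\|$.

Together with (3), this proves part 1 and the equivalence in part 2. For large $n$, part 2 of Lemma 1 and part 1 of Lemma 5 bound the left side of (4) by a multiple of $\Omega_2(f,n)$. For bounded $n$, (4) is trivial.

Now let $r=2$. The operators $J$, $T_2$ and $D_1$ annihilate $\Pi_2$. The upper bound in part 3 follows from part 1 after subtracting a quadratic from $f$. For the lower bound, we have
$$T_2P=\tfrac16(1-2x)\varphi^2P'''+\tfrac18\varphi^4P^{(4)},\qquad(\varphi^{8/3}P''')'=8\varphi^{-4/3}T_2P.$$
Integration from the nearer endpoint gives $\|\varphi^2P'''\|\lesssim\|T_2P\|$. Taylor's formula at $1/2$ then gives $E_2(P)\lesssim\|T_2P\|$.

Apply Lemmas 4 and 5 to $P$ minus its best quadratic approximation. We obtain (10) with $N(P)$ replaced by $\|D_1P\|+E_2(P)$ and without the term $n^{-r}\|P\|$. The same absorption argument gives, for large $n$,
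$$\|f-P\|+n^{-2}\big(\|D_1P\|+E_2(P)\big)\lesssim\|Jf\|.$$
Part 2 of Lemma 1 and $E_2(f)\le\|f-P\|+E_2(P)$ finish the proof. ∎

### C. Theorem 2

If $W=\varphi^{2r-2}P^{(2r-1)}$, then
$$D_2P=\varphi^2W',\qquad D_1P=D_2P-(r-1)(1-2x)W.\tag{11}$$
We choose $W$ to be a sequence of ever taller tents, of bounded slope in the variable $\ln x$.

*Proof of Theorem 2.* Let $u_j(x)=\big(1-(1-x)^{2^j}\big)^{r-1}$. On $[0,1]$,
$$0\le u_j\le2^jx,\qquad0\le1-u_j\le(r-1)(1-x)^{2^j},\qquad0\le\varphi^2u_j'\le(r-1)2^jxe^{-2^jx}.\tag{12}$$
For $k\ge1$ put $\alpha_k=6^kr$, $m_k=r2^{3\alpha_k}$, and
$$W_k=\sum_{2\alpha_k<j\le3\alpha_k}u_j-\sum_{\alpha_k<j\le2\alpha_k}u_j.$$
The two sums have equally many terms, so $|W_k|\le(r-1)\sum_{\alpha_k<j\le3\alpha_k}(1-x)^{2^j}$. Each $u_j$ is divisible by $x^{r-1}$. Hence $W_k$ is divisible by $\varphi^{2r-2}$.

Let $P_k\in\Pi_{m_k}$ satisfy $\varphi^{2r-2}P_k^{(2r-1)}=W_k$ and $P_k^{(i)}(1)=0$ for $0\le i\le2r-2$. Taylor's formula at $1$ gives
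$$\|P_k\|\le\int_0^1y^{2r-2}\frac{|W_k(y)|}{\varphi(y)^{2r-2}}\,dy\lesssim\sum_{j>\alpha_k}\int_0^1y^{r-1}(1-y)^{2^j-r+1}dy\lesssim2^{-r\alpha_k}.$$
So $f=\sum_kP_k$ is continuous, $\|f\|\lesssim1$, and $S_k=P_1+\dots+P_k\in\Pi_{m_k}$ satisfies
$$\|f-S_k\|\lesssim2^{-6r\alpha_k}\lesssim m_k^{-2r}.\tag{13}$$

Different $W_i$ use disjoint sets of indices $j$. By (11) and (12),
$$\|D_2S_k\|\lesssim\sup_x\sum_{j\ge0}2^jxe^{-2^jx}\lesssim1.$$
Thus $\Omega_2(f,n)\lesssim m_k^{-2r}$ for $n\ge m_k^2$, and Theorem 1 gives the claimed bound on the bias.

At $x=2^{-2\alpha_k}$, (12) gives $\sum_{j\le2\alpha_k}u_j(x)\le2$ and $\sum_{j>2\alpha_k}(1-u_j(x))\lesssim1$. Hence $\sum_{i\le k}W_i(x)=\alpha_k+O(1)$, and (11) yields $\|D_1S_k\|\gtrsim\alpha_k\asymp\ln m_k$ for large $k$. Since $S_k$ is its own best approximation in $\Pi_{m_k}$, part 3 of Lemma 1 gives
$$\omega_\varphi^{2r}(S_k,1/m_k)\gtrsim m_k^{-2r}\ln m_k.$$
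The moduli of $f$ and $S_k$ differ by at most $4^r\|f-S_k\|$. By (13), the theorem follows after discarding finitely many $k$. ∎

## III. Bootstrap bias correction

### A. Theorem 4

*Proof.* Put $\tilde J=(I-B_n)^r$, so that $\|\tilde J\|\le2^r$. The operator $I-B_n$ is the bias operator of a $1$-jackknife. Applying Theorem 3 to it $r$ times gives $E_m(f)\lesssim_\varepsilon\|\tilde Jf\|$ for $m\ge\varepsilon\sqrt n$ and large $n$.

On $\Pi_k$ with $k\le2\sqrt n$, Lemma 2 shows that $T_1/n$ has norm $O(k^2/n)$ and that $I-B_n+T_1/n$ has norm $O(k^4/n^2)$. Both operators preserve $\Pi_k$. Expanding the $r$th power shows that $\mathcal R=\tilde J-(-T_1/n)^r$ satisfies the hypothesis of Lemma 5.

By the second equivalence in Lemma 4, (9) and (10) hold for $\tilde J$ with $\nu=1$. The argument following (10) now gives
$$\|\tilde Jf\|+n^{-r}\|f\|\asymp\Omega_1(f,n)+n^{-r}\|f\|,$$
and (3) completes the proof. ∎

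## Appendix A. Auxiliary lemmas

Near an endpoint, $T_r$ is governed by
$$p_r(w)=[u^r]\Big(\frac{e^u-1}u\Big)^w.$$
This is a Nörlund polynomial, up to normalization and the sign of $w$.

**Lemma 6.** *For $r\ge1$, the polynomial $p_r$ has degree $r$, and its only zero on the imaginary axis is $w=0$. This zero is double if $r\ge3$ is odd, and simple otherwise.*

**Definition 2.** Let $\partial=d/dx$ and $\nu\in\{1,2\}$. A finite sum $A=\sum c_{a,i}x^a\partial^i$, over integers $0\le i\le2r$ and $a\ge\max(1,i-r)$, has *type $\nu$* if:

- $A$ commutes with the reflection $x\mapsto1-x$;
- the coefficient of $\partial^{2r}$ has no zero in $(0,1)$;
- the indicial polynomial $p_A(w)=\sum_{l=1}^rc_{l,r+l}(w)_l$ has degree $r$ and equals $w^\nu q(w)$, where $q$ has no zero on the imaginary axis.

**Lemma 7.** *If $A$ and $A'$ have the same type, then $\|A'g\|\lesssim_{A,A'}\|Ag\|+\|g\|$ for all polynomials $g$.*

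Lemma 7 follows the standard treatment of a regular singular point. The study of the limiting differential operator is also a familiar step in saturation problems such as that of [9].

## Appendix B. Proofs of main lemmas

In the first two proofs, $x(\xi)=(1-\cos\xi)/2$. For $P\in\Pi_k$, the function $P(x(\xi))$ is an even trigonometric polynomial of degree at most $k$. The maximum principle, applied to $e^{\mathrm ik\xi}P(x(\xi))$ as a polynomial in $e^{\mathrm i\xi}$, gives
$$|P(x(\xi))|\le e^{k|\operatorname{Im}\xi|}\|P\|.\tag{14}$$

### A. Proof of Lemma 2

We have $\psi_x(0)=\psi_x'(0)=0$ and
$$\psi_x''(u)=\frac{\varphi^2(x)e^u}{(1+x(e^u-1))^2}.\tag{15}$$
This gives the statements about $a_{j,l}$. It also gives $|\psi_x(u)|\le c\varphi^2(x)$ for $|u|\le1/2$, with an absolute constant $c\ge1$. By Cauchy's estimate, $|a_{j,l}|\le(4c)^j\varphi^{2l}/l!$.

Since $\mathbb E_xe^{v(\bar X_n-x)}=\exp(n\psi_x(v/n))$, Taylor's formula gives the finite expansion $B_nP=\sum_jn^{-j}T_jP$. Every $B_n$ preserves $\Pi_k$ and commutes with reflection, so the coefficients $T_j$ do too.

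For the norm bound, write $x=x(\theta)$ and $x+z=x(\xi)$, with $\theta,\operatorname{Re}\xi\in[0,\pi]$. Let $\eta=|\operatorname{Im}\xi|/2$. Then
$$|z|=\Big|\sin\frac{\xi-\theta}2\Big|\,\Big|\sin\frac{\xi+\theta}2\Big|\ge\eta\max\{\eta,\varphi(x)\}.$$
Here we used $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$, and the fact that $\sin a\ge\varphi(x)$ for $a\in[\theta/2,(\theta+\pi)/2]$.

Put $h=j/k$ and $\rho=h\max\{h,\varphi(x)\}$. If $|z|\le\rho$, then $\eta\le h$, so (14) gives $|P(x+z)|\le e^{2j}\|P\|$. For $l\le j$, Cauchy's estimate yields
$$\varphi^{2l}|P^{(j+l)}(x)|\le(j+l)!\,e^{2j}\varphi^{2l}\rho^{-j-l}\|P\|\le(j+l)!\,(ek/j)^{2j}\|P\|.$$
Since $(j+l)!/l!\le(2j)^j$, summing over $l$ gives $\|T_jP\|\le j(8ce^2k^2/j)^j\|P\|$. This implies the claim with $c_0=16ce^2$. ∎

### B. Proof of Lemma 3

We first show that, for $Q\in\Pi_k$,
$$E_{k-d}(Q)\lesssim\sup_{\operatorname{Im}\xi=1/d}|e^{\mathrm ik\xi}Q(x(\xi))|.\tag{16}$$
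Write $Q(x(\xi))=\sum_{|l|\le k}q_le^{\mathrm il\xi}$, with $q_l=q_{-l}$ real. Fix a smooth real function $\chi$ supported in $[-1,2]$ with $\chi(u)=e^u$ on $[0,1]$. Two summations by parts give
$$\Big|\sum_m\chi(m/d)e^{\mathrm im\theta}\Big|\lesssim\min\{d,(d\theta^2)^{-1}\},\qquad|\theta|\le\pi,$$
so this kernel has bounded $L^1$ norm.

Convolve the kernel with $e^{\mathrm ik\xi}Q(x(\xi))$ on the line $\xi=\theta+\mathrm i/d$. The result is
$$H(\theta)=\sum_{0\le m<2d}\chi(m/d)e^{-m/d}q_{k-m}e^{\mathrm im\theta},$$
and it is bounded by a constant times the right side of (16). As $2d\le k$, the difference $Q(x(\theta))-2\operatorname{Re}(e^{-\mathrm ik\theta}H(\theta))$ is a cosine polynomial of degree at most $k-d$. This proves (16).

Now let $\|P\|=1$ and define
$$G_m(\xi)=e^{\mathrm ik\xi}\big(\tfrac12\sin\xi\big)^mP^{(m)}(x(\xi)).$$
By (14), $|G_0|\le1$ in the upper half-plane. Differentiation gives
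$$G_{m+1}=-\mathrm ikG_m+G_m'-m\cot\xi\;G_m.$$
We claim that for every $m\ge0$ and $b>0$,
$$|G_m-(-\mathrm ik)^mG_0|\lesssim_{m,b}dk^{m-1}\qquad\text{when }\operatorname{Im}\xi\ge b/d.\tag{17}$$
This is trivial for $m=0$. If it holds for $m$, then $|G_m|\lesssim_{m,b}k^m$ for $\operatorname{Im}\xi\ge b/(2d)$. For $\operatorname{Im}\xi\ge b/d$, Cauchy's estimate then gives $|G_m'|\lesssim_{m,b}dk^m$. In the same region, $|\cot\xi|\le\coth(b/d)\le1+d/b$. The recurrence now proves (17) for $m+1$.

On the line $\operatorname{Im}\xi=1/d$, the value $x(\xi)$ is bounded, $\varphi^2(x(\xi))=(\frac12\sin\xi)^2$, and $|\sin\xi|\ge1/d$. Consider the terms of $e^{\mathrm ik\xi}(T_jP)(x(\xi))$. A term with $l<j$ is at most a constant, depending on $j$, times
$$|\sin\xi|^{l-j}|G_{j+l}|\lesssim_jd^{j-l}k^{j+l}\le dk^{2j-1}.$$
The term with $l=j$ is
$$\frac{G_{2j}}{2^jj!}=\frac{(-k^2/2)^j}{j!}G_0+O_j(dk^{2j-1}).$$
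By (16), the lemma holds with $\|P\|$ in place of $E_{k-d}(P)$. Subtracting from $P$ its best approximation in $\Pi_{k-d}$ finishes the proof. ∎

### C. Proof of Lemma 4

By Lemma 7, it suffices to find the types of the four operators. Each commutes with reflection, and each has a nonzero multiple of $\varphi^{2r}$ as its leading coefficient.

- The operator $D_1$ has indicial polynomial $(w)_r$, so it has type 1.
- By (11), $D_2$ has indicial polynomial $(w)_r+(r-1)(w)_{r-1}=w\,(w)_{r-1}$, so it has type 2.
- By Lemma 2, $T_r$ has the form required in Definition 2. By (15), $\psi_x(u)=x(e^u-1-u)+O(x^2)$. Its indicial polynomial is therefore
$$\sum_{l=1}^r\binom wl[u^r]\Big(\frac{e^u-1}u-1\Big)^l=p_r(w).$$
By Lemma 6, it has type $\nu$.
- We have $T_1=(x\partial^2-x^2\partial^2)/2$. Give $x^a\partial^i$ the weight $i-a$; weights add under composition. Every monomial of $T_1^r$ has $a\ge1$ and weight at most $r$. Those of weight $r$ sum to $(x\partial^2/2)^r$. Applying this operator to $x^{w+r}$ shows that the indicial polynomial is $2^{-r}w(w+1)\cdots(w+r-1)$. So $T_1^r$ has type 1. ∎

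### D. Proof of Lemma 5

We use Bernstein's inequality $\|\varphi Q'\|\le m\|Q\|$ for $Q\in\Pi_m$. Also, integration from the nearer endpoint shows that
$$\|Q/\varphi\|\lesssim\|\varphi Q'\|\qquad\text{if }Q(0)=Q(1)=0.\tag{18}$$

Let $U=D_1P$ and $R=D_\nu P$. Both lie in $\Pi_m$ and vanish at the endpoints. Since
$$\varphi^{2r+1}P^{(2r+1)}=\varphi U'-r(1-2x)U/\varphi,$$
part 1 reduces by (18) to the bounds $\|\varphi U'\|\lesssim m\|R\|$ and $\|U\|\lesssim\ln(2m)\|R\|$. For $\nu=1$ they hold because $U=R$.

For $\nu=2$, take $W$ as in (11). Then $\|\varphi W'\|=\|R/\varphi\|\lesssim m\|R\|$, so
$$|W'|\lesssim\min\{m/\varphi,\,1/\varphi^2\}\|R\|.$$
As $W(0)=0$, integration gives $\|W\|\lesssim\ln(2m)\|R\|$. Both bounds now follow from $U=R-(r-1)(1-2x)W$.

For part 2, put $N=\|D_\nu P\|+\|P\|$. Part 1 and (1) give
$$E_k(P)\lesssim k^{-2r-1}mN,\qquad k\ge1,$$
where for $k<k_0$ we use $E_k(P)\le\|P\|$. Let $\ell$ be minimal with $2^\ell\ge m$. Taking differences of best approximations of degrees $1,2,4,\dots,2^\ell$, write $P=\sum_{i=0}^\ell Q_i$ with $Q_i\in\Pi_{2^i}$ and $\|Q_i\|\lesssim2^{-i(2r+1)}mN$. Then
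$$\|\mathcal RP\|\lesssim\sum_{i=0}^\ell(4^i/n)^{r+1}2^{-i(2r+1)}mN\lesssim m^2n^{-r-1}N.\qquad∎$$

## Appendix C. Proofs of auxiliary lemmas

### A. Proof of Lemma 6

With $\zeta$ the Riemann zeta function, the sine product gives
$$\ln\frac{e^u-1}u=\frac u2+\sum_{l\ge1}\beta_lu^{2l},\qquad\beta_l=\frac{(-1)^{l-1}\zeta(2l)}{l(2\pi)^{2l}}\ne0.$$
So $p_r(0)=0$, and the leading term of $p_r$ is $w^r/(2^rr!)$. The coefficient of $w$ is nonzero exactly when $r=1$ or $r$ is even. For odd $r\ge3$, the coefficient of $w^2$ is $\beta_{(r-1)/2}/2\ne0$.

Since $p_r$ has real coefficients, it remains to show that $p_r(-\mathrm i\tau)\ne0$ for $\tau>0$. With $u=2\pi\mathrm iv$,
$$\Big(\frac{e^u-1}u\Big)^{-\mathrm i\tau}=e^{\pi\tau v}\prod_{j\ge1}(1-v^2/j^2)^{-\mathrm i\tau}.$$
The even and odd parts of $e^{\pi\tau v}$ are
$$\prod_{j\ge1}\Big(1+\frac{4\tau^2v^2}{(2j-1)^2}\Big)\qquad\text{and}\qquad\pi\tau v\prod_{j\ge1}\Big(1+\frac{\tau^2v^2}{j^2}\Big).$$
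It therefore suffices to prove that, for every summable sequence $\gamma_j\ge0$, all coefficients of
$$F(y)=\prod_{j\ge1}(1+\gamma_jy)\prod_{j\ge1}(1-y/j^2)^{-\mathrm i\tau}=\sum_{k\ge0}b_ky^k$$
are nonzero.

Let $s_k=b_0+\dots+b_k$, so $s_0=b_0=1$. Let $\mathcal S$ be the closed convex cone $\{0\}\cup\{z:0\le\arg z\le2\pi/3\}$. For $z\in\mathcal S$ and $a>0$,
$$|1+z|\ge\sqrt3/2,\qquad z/(a+z)\in\mathcal S.\tag{19}$$
We prove that, for all $k\ge1$,
$$s_{k-1}\ne0\qquad\text{and}\qquad z_k:=b_k/s_{k-1}\in\mathcal S\setminus\{0\}.$$
The induction on $k$ runs over all sequences $\gamma$ at once, in the manner of the deletion arguments of Heilmann and Lieb [16]. A superscript $[j]$ means that $\gamma_j$ has been replaced by zero.

Logarithmic differentiation of $F$ gives
$$kb_k=\sum_j\gamma_jb_{k-1}^{[j]}+\mathrm i\tau\sum_{l=1}^k\zeta(2l)b_{k-l}.\tag{20}$$
For $k=1$ this reads $z_1=\sum_j\gamma_j+\mathrm i\tau\zeta(2)$, as required.

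Let $k\ge2$ and put $\lambda=2/\sqrt3$. For $1\le i<k$ we have $s_i=s_{i-1}(1+z_i)$. By (19), $s_i\ne0$ and $|s_{i-1}/s_i|\le\lambda$. Divide (20) by $s_{k-1}$. Since $s_{k-1}=s_{k-1}^{[j]}+\gamma_js_{k-2}^{[j]}$,
$$\frac{b_{k-1}^{[j]}}{s_{k-1}}=\frac{z_{k-1}^{[j]}}{1+\gamma_j+z_{k-1}^{[j]}}\in\mathcal S.$$
Thus the first sum contributes an element of $\mathcal S$.

For the second sum, summation by parts gives
$$\frac1{s_{k-1}}\sum_{l=1}^k\zeta(2l)b_{k-l}=\zeta(2)-\sum_{l=1}^{k-1}\big(\zeta(2l)-\zeta(2l+2)\big)\frac{s_{k-1-l}}{s_{k-1}}.\tag{21}$$
The sum on the right has modulus at most
$$\sum_{l\ge1}\big(\zeta(2l)-\zeta(2l+2)\big)\lambda^l=\sum_{j\ge2}\frac\lambda{j^2}\cdot\frac{j^2-1}{j^2-\lambda}\le\frac{3\lambda}{4-\lambda}\big(\zeta(2)-1\big)<0.79<\frac{\zeta(2)}2.$$
So (21) is nonzero, with argument in $(-\pi/6,\pi/6)$. After multiplication by $\mathrm i\tau$, it lies in $\mathcal S$ and has positive imaginary part. Hence $kz_k\in\mathcal S\setminus\{0\}$, which completes the induction. ∎

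### B. Proof of Lemma 7

Constants in this proof may depend on $A$ and $A'$. Let $b\in(0,1/4)$, to be chosen below, and put
$$\beta=\sum_{i=0}^{2r}\ \sup_{[b,1-b]}|g^{(i)}|.$$
On $[b,1-b]$ the leading coefficient of $A$ is bounded away from zero. On the same interval we have the standard interpolation inequality $\sup|g^{(i)}|\le\eta\sup|g^{(2r)}|+c_{\eta,b}\sup|g|$, for $i<2r$ and any $\eta>0$. Together these give
$$\beta\lesssim_b\|Ag\|+\|g\|.\tag{22}$$

For $x=e^s\le b=e^{s_0}$, put $V(s)=g^{(r)}(e^s)$, so that $x^lg^{(r+l)}(x)=(\partial_s)_lV(s)$. All derivatives of $V$ are bounded on $(-\infty,s_0]$, because $g$ is a polynomial. Let $\nu$ be the common type, and set
$$Z=\sum_{i=\nu}^r\ \sup_{s\le s_0}|V^{(i)}(s)|.$$
The constants in the next estimates do not depend on $b$.

Since $\nu\le2$, integration from $s_0$ gives $|V^{(i)}(s)|\lesssim(1+s_0-s)^2(\beta+Z)$ for $0\le i\le r$. Integration in $x$ then gives $|g^{(i)}(x)|\lesssim\beta+Z$ for $i<r$. Hence each monomial $x^a\partial^i$ with $a\ge1$ and $a>i-r$, applied to $g$, is at most a constant times
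$$x\big(1+\ln(b/x)\big)^2(\beta+Z)\lesssim b(\beta+Z).$$
The remaining monomials make up $p_A(\partial_s)V$. Therefore
$$|Ag(x)-p_A(\partial_s)V(s)|\lesssim b(\beta+Z),\qquad0<x\le b,\tag{23}$$
and the same holds for $A'$.

If $y$ and $y'$ are bounded on $(-\infty,s_0]$ and $\operatorname{Re}\lambda\ne0$, then
$$\sup|y|\le|\operatorname{Re}\lambda|^{-1}\sup|y'-\lambda y|+|y(s_0)|.$$
This follows by variation of constants, integrating from $-\infty$ if $\operatorname{Re}\lambda<0$ and from $s_0$ if $\operatorname{Re}\lambda>0$. Write $p_A(w)=w^\nu q(w)$ and apply this bound to the linear factors of $q$ in turn. The partial products of these factors, applied to $V^{(\nu)}$, span $V^{(\nu)},\dots,V^{(r)}$, and their values at $s_0$ are $O(\beta)$. Together with (23), this gives
$$Z\lesssim\sup_{s\le s_0}|p_A(\partial_s)V|+\beta\lesssim\|Ag\|+\beta+bZ.$$

Fix $b$ small enough to absorb the last term. By (22), $\beta+Z\lesssim\|Ag\|+\|g\|$. Since $w^\nu$ divides $p_{A'}$, (23) for $A'$ gives $|A'g|\lesssim\beta+Z$ on $(0,b]$. Reflection gives the required bound on $[1-b,1)$, and (22) gives it on $[b,1-b]$. ∎
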